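# Balinski-Tucker Simplex Tableaus of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Balinski-Tucker Simplex Tableau exhibits the optimal faces of a linear programming model through a lexicographic sign pattern. We ask how many levels of priority this pattern needs when the tableau is chosen well, and call this number the depth. Consider a canonical model with finite optimal solutions, whose optimal face has dimension $r\ge1$, and an optimal vertex whose degeneracy degree exceeds that of the face by $\delta$. We show that this vertex has a Balinski-Tucker Tableau of depth at most $1+\log_3(2\delta+1)$, and also at most $\log_3r+\log_2\log_2(\delta+2)+4$. On an infinite family of network models, every such tableau has depth at least $1+\log_4(3\delta+1)$. Given a strictly complementary optimal pair, a tableau meeting the upper bounds up to constant factors can be found in strongly polynomial time.

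**Keywords:** Linear Programming, Degeneracy, Optimal Faces, Lexicographic Pivoting, Quotients of Polytopes.

## 1. Introduction

We consider the canonical pair of LP-models
$$\max\{c^Tx\mid Ax\le b,\ x\ge0\},\qquad \min\{b^Ty\mid A^Ty\ge c,\ y\ge0\},$$
where $A$ is an $m\times n$ matrix. Both models are assumed throughout to have finite optimal solutions. For faces and quotients of cones and polytopes we refer to Ziegler [16].

Balinski & Tucker [2] proved strict complementarity by constructing an optimal tableau with a lexicographic sign pattern, called a *B-T Tableau*. Tijssen & Sierksma [14] showed that it displays the dimensions and degeneracy degrees of both optimal faces. They, and Zhang [15], construct one in strongly polynomial time from a strictly complementary pair.

If the optimal face has dimension $r$, a B-T Tableau leads from a vertex into the relative interior of that face: give $r$ non-basic variables the values $\varepsilon,\varepsilon^2,\dots,\varepsilon^r$. At a non-degenerate vertex a single power of $\varepsilon$ would do. How many different powers does the sign pattern require, if we may choose the tableau? As far as we know, this question has not been studied. The algorithm of [14] can return a tableau that requires all $r$. We show that the worst case for the best tableau is logarithmic.

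Section 2 defines the depth and translates it into a property of cones. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 gives two corollaries and discusses related work. Section 6 contains the strongly polynomial algorithms.

## 2. The depth of a B-T Tableau

Number the variables so that the rows and columns of a tableau read
$$a_{i0}+\sum_{j=1}^n a_{ij}x_j=-x_{n+i},\qquad a_{0j}+\sum_{i=1}^m a_{ij}y_{n+i}=y_j .$$
It is a B-T Tableau if, for some $q$ and $r$:

1. $a_{ij}=0$ for $0\le i\le q$ and $0\le j\le r$;
2. $(a_{i0},\dots,a_{ir})$ is lexicographically negative for $i>q$;
3. $(a_{0j},\dots,a_{qj})$ is lexicographically positive for $j>r$.

In [14] these rows and columns are also sorted, which can always be done afterwards.

The *degeneracy degree* $\sigma(F)$ of a face $F$ of the primal feasible region is the number of constraints binding on $F$, minus $n-\dim F$. Let $F_P$ be the primal optimal face. By [14, Theorems 3.1 and 4.1], the variables that vanish on all of $F_P$ are exactly $x_{r+1},\dots,x_{n+q}$, and $\dim F_P=r$ and $\sigma(F_P)=q$. The dual optimal face has dimension $q$.

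Let $v$ be the primal basic solution, and assume $r\ge1$. Call row $i>q$ *degenerate* if $a_{i0}=0$. The number of degenerate rows is
$$\delta=\sigma(v)-\sigma(F_P).$$
A *tier partition* divides the columns $1,\dots,r$ into consecutive nonempty groups $J_1,\dots,J_t$, called *tiers*, with the following property:

> In each degenerate row, the first tier that contains a non-zero entry contains no positive entry.

The *primal depth* is the smallest possible $t$. The *dual depth* is the primal depth of the negative transpose. By "depth" we mean the primal depth.

The depth has two direct meanings. First, setting $x_j=\varepsilon^k$ for $j\in J_k$ gives a relative interior point of $F_P$ for all small $\varepsilon>0$.

Second, it counts rounds of sign inspection in the dual model. On the dual optimal face, $y_{n+i}=0$ whenever $a_{i0}<0$. The column equations of $J_1$ then have only nonpositive coefficients left, so every variable still occurring in them vanishes. After that the same holds for $J_2$, and so on. Thus $t$ further rounds of the forcing-constraint test used in presolving [1] find all variables that vanish on the dual optimal face.

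Ending a tier at each column that holds the first non-zero entry of a degenerate row shows that the depth is at most $\min\{r,\delta+1\}$. The following example attains this bound. Take the zero objective and the constraints
$$x_1\ge x_2\ge\dots\ge x_r,\qquad x\ge0.\tag{1}$$
The initial tableau is a B-T Tableau of depth $r$, because row $j$ prevents columns $j$ and $j+1$ from sharing a tier. The algorithm of [14] leaves it unchanged if it selects the columns from right to left. With $x_r$ and the slack variables non-basic, however, the depth is 1.

We now pass to cones. All cones are polyhedral and pointed. For faces $F\subseteq G$, the *quotient* $G/F$ is the image of $G$ modulo the span of $F$. Its faces correspond to the faces between $F$ and $G$. A cone is *simplicial* if its number of extreme rays equals its dimension, or equivalently if its face lattice is Boolean. A *simplicial chain of length $t$* in $K$ is a chain of faces
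$$\{0\}=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_t=K$$
in which every $K_i/K_{i-1}$ is simplicial. Let $\ell(K)$ be the smallest such length.

Let $E$ be a finite list of non-zero vectors generating $K$. An ordered basis chosen from $E$ and divided into consecutive tiers is *tiered* if each member of $E$ has nonnegative coordinates in the first tier where it is non-zero.

**Lemma 2.1** *The list $E$ has a tiered basis with $t$ tiers if and only if $K$ has a simplicial chain of length $t$.*

**Proof.** Given a tiered basis, let $K_i$ be generated by the members of $E$ in the span of the last $i$ tiers. The sum of the coordinates in tier $t-i+1$ is nonnegative on the generators of $K_i$, and vanishes exactly on those of $K_{i-1}$. Hence $K_{i-1}$ is a face of $K_i$, and the quotient is the nonnegative orthant of that tier.

Conversely, given a chain, choose for every extreme ray of $K_i/K_{i-1}$ a member of $E\cap K_i$ that maps onto it. Let these members form tier $t-i+1$. The last $i$ tiers are then a basis of the span of $K_i$. A member of $K_i\setminus K_{i-1}$ is zero in the earlier tiers, and is nonnegative and non-zero in tier $t-i+1$. □

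For a vertex $v$ of $F_P$, let $E_v$ list the $r+\delta$ variables that vanish at $v$ but not on all of $F_P$. Regard them as linear forms on the $r$-dimensional space of directions of $F_P$. They span the dual of that space. They are all positive on $x^*-v$ when $x^*$ is a relative interior point of $F_P$. So they generate a pointed $r$-dimensional cone $K_v$.

**Theorem 2.2** *The smallest primal depth of a B-T Tableau with basic solution $v$ is $\ell(K_v)$. For any pair of primal and dual optimal vertices, one B-T Tableau attains the smallest primal and the smallest dual depth simultaneously.*

**Proof.** In a B-T Tableau for $v$, the variables $x_1,\dots,x_r$ form a basis from $E_v$. The other members of $E_v$ belong to the degenerate rows and have coordinates $-(a_{i1},\dots,a_{ir})$. Hence a tier partition gives a tiered basis.

Conversely, start from any B-T Tableau. Pivots in the rows $i>q$ and the columns $1,\dots,r$ can bring any basis from $E_v$ into these columns, and the basic solution is then $v$. The pivots leave rows $0,\dots,q$ unchanged, since the pivot columns are zero there. If the basis is tiered, the result is again a B-T Tableau. Now apply Lemma 2.1.

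The corresponding dual pivots leave columns $0,\dots,r$ unchanged, so the two constructions do not interfere. □

## 3. Upper bounds on the depth

The key step is to find a simplicial face whose quotient has few extreme rays.

**Lemma 3.1** *Let $K\ne\{0\}$ be a cone with $N$ extreme rays. Then $K$ has a simplicial face $S$, of some dimension $j\ge1$, such that the number $N'$ of extreme rays of $K/S$ satisfies*

(a) $2N'\le N-j$;

(b) $N'\le2\sqrt{jN}$;

(c) $N'\le N/3$.

**Proof.** "Ray" will mean extreme ray of $K$. A *cover* of a face $F$ is a face $G\supset F$ of dimension one higher. Covers correspond to extreme rays of $K/F$, and two different covers meet only in $F$. Call a cover *thin* if it contains exactly one ray outside $F$, and *thick* otherwise. A thin cover of a simplicial face is simplicial.

We construct simplicial faces $S_0=\{0\},S_1,\dots$ with $\dim S_i=i$. Let $T_i$ be the set of rays outside $S_i$ that lie in thin covers of $S_i$. Define a graph $H_i$ on $T_i$ as follows. Join $x$ and $y$ if the smallest face containing $S_i$, $x$ and $y$ has dimension $i+2$ and contains a further ray $w$ outside $S_i$. Call such a $w$ a *witness* of the edge.

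The covers containing $x$ and $y$ are thin. Therefore, in $K/S_i$, the witness lies in the relative interior of the two-dimensional face spanned by $x$ and $y$. It follows that

> (∗) a witness lies in no cover of $S_i$, and it determines its edge.

If $T_i\neq\emptyset$, choose $x_i\in T_i$ of minimum degree $c_i$, and let $S_{i+1}$ be the thin cover containing $x_i$. The process stops at a face $S=S_j$ with $T_j=\emptyset$. All covers of $S_0$ are thin, so $j\ge1$.

(a) Each of the $N'$ covers of $S$ contains at least two rays outside $S$, and these rays are all different.

(b) Let $G$ be a cover of $S_{i+1}$. Exactly one cover $G^-\neq S_{i+1}$ of $S_i$ lies in $G$. The map $G\mapsto G^-$ is injective, and $G^-\setminus S_i\subseteq G\setminus S_{i+1}$. Suppose $G^-$ is thin, with ray $y$. Then $G$ is thick exactly when $y$ is a neighbour of $x_i$. If $G^-$ is thick, so is $G$.

Hence the number of thick covers grows by at most $c_i$ in this step. Moreover, $T_{i+1}$ is a subset of $T_i$ that avoids $x_i$ and its neighbours. Put $u_i=c_i+\dots+c_{j-1}$, with $u_j=0$. Then $N'\le u_0$ and $u_i\le|T_i|$.

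By (∗), $H_i$ has at most $N$ edges, so $c_iu_i\le c_i|T_i|\le2N$. Consequently,
$$u_0^2=\sum_{i<j}(u_i^2-u_{i+1}^2)\le\sum_{i<j}2c_iu_i\le4jN .$$

(c) For a cover $G$ of $S$, put $G_j=G$ and $G_i=G_{i+1}^-$. There is an index $i<j$ such that $G_0,\dots,G_i$ are thin and $G_{i+1},\dots,G_j$ are thick. We say that $G$ is *born at time $i$*. The ray $y(G)$ of $G_i$ outside $S_i$ is a neighbour of $x_i$, and it lies in $G_k\setminus S_k$ for every $k$.

Let $Y_i$ be the set of rays $y(G)$ with $G$ born at time $i$, and let $b_i=|Y_i|$. Then $b_i\le c_i$ and $\sum b_i=N'$. Let $W_i$ contain one witness for each edge of $H_i$ that meets $Y_i$. All degrees in $H_i$ are at least $b_i$, so
$$|W_i|\ge b_i^2-\binom{b_i}{2}=\frac{b_i(b_i+1)}2 .$$

We claim that the sets $\{x_i\}$, $Y_i$ and $W_i$, for $0\le i<j$, are pairwise disjoint. The rays $x_k$ and $y(G)$ are distinct. Each of them lies in $S_i$ or in a cover of $S_i$, so by (∗) none belongs to $W_i$.

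Suppose that $w\in W_i\cap W_k$ with $i<k$. Let $D$ be the smallest face containing $S_k$ and $w$. Since $w$ is a witness at time $k$, the face $D$ contains exactly two covers of $S_k$, and both are thin. Since $w\in W_i$, the face $D$ also contains $y(G)$ for some $G$ born at time $i$. Then $D$ contains the thick cover $G_k$, a contradiction. This proves the claim.

Counting rays now gives
$$N\ge\sum_{i<j}\Big(1+b_i+\frac{b_i(b_i+1)}2\Big)=\sum_{i<j}\Big(3b_i+\frac{(b_i-1)(b_i-2)}2\Big)\ge3N'.\qquad\square$$

**Theorem 3.2** *If a cone $K$ of dimension $r\ge1$ has $r+e$ extreme rays, then*
$$\ell(K)\le1+\log_3(2e+1)\qquad\text{and}\qquad \ell(K)\le\log_3r+\log_2\log_2(e+2)+4 .$$

**Proof.** Apply Lemma 3.1 to $K$, then to $K/S$, and so on, until the quotient is zero. This gives a simplicial chain, of length $t$ say. Let the $k$-th quotient have dimension $r_k$ and $N_k$ extreme rays. Thus $N_0=r+e$, $N_{t-1}\ge1$ and $N_t=0$.

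By (c), $N_k\ge3^{t-1-k}$ for $k<t$. By (a), $N_k-r_k\ge N_{k+1}+(N_{k+1}-r_{k+1})$. Hence
$$e\ge N_1+\dots+N_{t-1}\ge\frac{3^{t-1}-1}2,$$
which is the first bound.

By (b), $N_{k+1}/(4r)\le\sqrt{N_k/(4r)}$, and $N_0/(4r)\le e+2$. Take $k=\lceil\log_2\log_2(e+2)\rceil$. Either $t\le k$, or $N_k\le8r$ and therefore $t-k\le1+\log_3(8r)$. The second bound follows. □

The cone $K_v$ has at most $r+\delta$ extreme rays. Theorems 2.2 and 3.2 therefore give the main result.

**Theorem 3.3** *Let $\dim F_P=r\ge1$, let $v$ be any vertex of $F_P$, and put $\delta=\sigma(v)-\sigma(F_P)$. There is a B-T Tableau with basic solution $v$ and primal depth at most*
$$\min\{\,1+\log_3(2\delta+1),\ \ \log_3r+\log_2\log_2(\delta+2)+4\,\}.$$
*If the dual optimal face has positive dimension, the same tableau can be chosen to satisfy the corresponding bound at any prescribed dual optimal vertex.*

For example, if the model has at most one million constraints besides nonnegativity, then every optimal vertex has a B-T Tableau of depth at most 14.

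## 4. Models that need logarithmic depth

Let $D_1$ be a single arc from a source to a sink. To obtain $D_{t+1}$, connect two copies of $D_t$ in parallel, and connect two copies of the result in series. Alternating two operations in this way is familiar from the construction of Hanner polytopes [8]. The network $D_t$ has $4^{t-1}$ arcs and $(4^{t-1}-1)/3$ inner nodes. Let $C_t$ be its cone of nonnegative source-sink flows, of arbitrary value.

**Lemma 4.1** $\ell(C_t)\ge t$.

**Proof.** The case $t=1$ is clear. The parallel connection has flow cone $C_t\times C_t$. Let $Q$ be the polytope of its flows of value 1. Then $C_{t+1}$ is the cone over $Q\times Q$.

Consider a simplicial chain of length $s$ in $C_{t+1}$. Its non-zero members are cones over faces $A_i\times B_i$ of $Q\times Q$, for $i=1,\dots,s$. Since $A_1\times B_1$ is a simplex, one factor is a single vertex, say $A_1$.

Each interval $[A_i,A_{i+1}]$ is isomorphic to a subinterval of the Boolean interval $[A_i\times B_i,A_{i+1}\times B_{i+1}]$, so it is Boolean. Thus $s-1$ Boolean intervals, possibly trivial, lead from an extreme ray of $C_t\times C_t$ to the whole cone.

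The face lattice of $C_t\times C_t$ is the product of two copies of that of $C_t$. An extreme ray has component $\{0\}$ in one factor. Taking components in that factor, and deleting repetitions, gives a simplicial chain in $C_t$. Hence $\ell(C_t)\le s-1$. □

**Theorem 4.2** *For every $t\ge2$ there is a model with a totally unimodular matrix and a single vertex, with*
$$\delta=\frac{4^{t-1}-1}3,\qquad r=2\delta+1,$$
*in which every B-T Tableau has primal depth at least $t=1+\log_4(3\delta+1)\ge1+\log_4r$.*

**Proof.** Identify the source and sink of $D_t$, and choose a spanning tree. It has $\delta$ arcs. Let $x$ consist of the flows on the other $r$ arcs. The flows on the tree arcs are $-Ax$ for a totally unimodular matrix $A$.

The model $\max\{0^Tx\mid Ax\le0,\ x\ge0\}$ has optimal face $C_t$, whose only vertex is $v=0$. Some flow is positive on all arcs. So $\sigma(F_P)=0$, $\dim F_P=r$ and $\sigma(v)=\delta$.

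The cone $K_v$ is dual to $C_t$. Duality reverses the face lattice and preserves Boolean intervals. Hence $\ell(K_v)=\ell(C_t)\ge t$, and Theorem 2.2 applies. □

Consequently, the largest depth that can be forced at a vertex with at most $\delta$ degenerate rows lies between $\lfloor1+\log_4(3\delta+1)\rfloor$ and $1+\log_3(2\delta+1)$.

Minimizing the depth over all B-T Tableaus of a model is NP-hard. To see this, take a 2-edge-connected graph on $p$ nodes and replace each edge by two opposite arcs, giving $a$ arcs. Let the optimal face be the polytope of nonnegative circulations with total flow 1. It has dimension $a-p$. Deleting one arc leaves a strongly connected digraph, so the arcs define $a$ different facets. A vertex corresponds to a directed cycle, and a cycle with $k$ arcs lies on $a-k$ facets. Thus $K_v$ is simplicial exactly when $k=p$. Depth 1 is therefore possible if and only if the graph is Hamiltonian, which is NP-complete to decide [7].

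## 5. Bounded coefficients and simplex quotients

The doubly logarithmic term in Theorem 3.2 makes the depth small even for models with exponentially many constraints.

**Corollary 1.** *Let the entries of $A$ be integers of absolute value at most $\Delta$, where $\Delta\ge1$. If $\dim F_P\ge1$, then every optimal vertex has a B-T Tableau of primal depth at most*
$$2\log_2n+\log_2\log_2(2\Delta+1)+4,$$
*whatever $m$, $b$ and $c$ are.*

**Proof.** Each member of $E_v$ is the restriction of a non-zero linear form with integer coefficients in $[-\Delta,\Delta]$. So $e+2\le(2\Delta+1)^n$ in Theorem 3.2, and $r\le n$. □

For $\Delta=1$, Theorem 4.2 shows that the order $\log n$ is best possible.

**Corollary 2.** *Every $d$-polytope, $d\ge1$, with $N$ vertices or with $N$ facets has a quotient that is a simplex of dimension at least*
$$\frac{d+1}{\log_2\log_2N+9}-1 .$$

**Proof.** By duality, assume there are $N$ vertices. Let $K$ be the cone over the polytope, and let $k$ be the largest dimension of a simplicial quotient of two faces of $K$. In the proof of Theorem 3.2 we now have $N_{i+1}\le2\sqrt{kN_i}$. After at most $i=\lceil\log_2\log_2N\rceil$ steps, at most $8k$ extreme rays remain. Each step lowers the dimension by at most $k$, so $d+1\le ik+8k$. □

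In particular, every $d$-dimensional 0/1-polytope has a simplex quotient of dimension $\Omega(d/\log d)$. Some related results from the literature are the following.

In Meisinger, Kleinschmidt & Kalai [13] it is proved that every polytope of dimension at least 9 has a tetrahedron as a quotient. Perles conjectured that a simplex of any given dimension occurs as a quotient in all sufficiently high dimensions; see Kalai [10]. For the companion problem on unavoidable faces, see Kalai [9] and De Loera et al. [6]. These statements concern one quotient of prescribed size and do not involve $N$. Corollary 2 gives a quotient of nearly linear dimension when $\log N$ is polynomial in $d$, and gives nothing when $\log\log N$ exceeds $d$.

In Constantinescu, Kahle & Varbaro [4, Theorem 4.2] it is proved that flag simplicial complexes with non-zero top homology and no induced 4-cycle have doubly exponentially many vertices in terms of their dimension. Their proof counts vertices by an injection. This is the closest precedent we know for the witness count in Lemma 3.1(b).

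In Megiddo [12] an optimal basis is obtained from an optimal primal-dual pair. In Kukharenko & Sanità [11] the number of degenerate pivots needed to leave a vertex along an improving direction is bounded. Neither result concerns the depth.

## 6. Constructing a shallow B-T Tableau from an interior point solution

The proof of Lemma 3.1 uses the extreme rays of a cone, and identifying them all amounts to removing redundant constraints. In this section we avoid that, at the cost of a constant factor in the depth. By [14, Theorem 6.1], a strictly complementary pair yields some B-T Tableau in strongly polynomial time. We therefore start from a B-T Tableau. The basic tool is the lexicographic ratio test of Dantzig, Orden & Wolfe [5], in the following form.

**Lemma 6.1** *Let $E$ be a finite list of lexicographically positive vectors, and let $\psi$ be a linear function that is positive on at least one of them. Among the members $g$ with $\psi(g)>0$, let $u$ minimize $g/\psi(g)$ lexicographically. Then, for each $g\in E$,*
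$$g'=g-\frac{\psi(g)}{\psi(u)}\,u$$
*is lexicographically positive, unless $g$ is a positive multiple of $u$. Moreover, $u$ spans an extreme ray of the cone generated by $E$.*

**Proof.** If $\psi(g)>0$, the first assertion follows from the choice of $u$. Otherwise $g'$ is $g$ plus a nonnegative multiple of $u$. If $u=\sum\lambda_gg$ with all $\lambda_g\ge0$, then $\sum\lambda_gg'=0$. So only multiples of $u$ occur in the sum. □

Identify the $\nu=r+\delta$ members of $E=E_v$ with their coordinate vectors in the columns $1,\dots,r$. They are lexicographically positive. Column $j$ *leads* a member whose first non-zero coordinate is the $j$-th. The *height* $h_j$ is the number of members led by column $j$. All heights are positive and their sum is $\nu$, so $h_j\le\delta+1$.

For an interval $J$ of columns, let $E_J$ list the members led by a column in $J$, with their coordinates outside $J$ deleted. Suppose we pivot such members into columns of $J$, or permute these columns. Members led by earlier columns keep their coordinates before $J$. Members led by later columns keep all their coordinates. So the tableau remains a B-T Tableau, provided the new $E_J$ is lexicographically positive. The heights outside $J$ do not change, nor does the sum of the heights inside $J$.

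A *rotation* on $J$ is the following operation. Let $\psi$ be plus or minus the coordinate of a column $p\in J$, and apply Lemma 6.1 to $E_J$. Pivot $u$ into column $p$, if it is not there already, and move that column to the end of $J$. The new coordinates of $g$ are those of $g'$ without the $p$-th, followed by $\psi(g)/\psi(u)$. Hence $E_J$ stays lexicographically positive. The new last column of $J$ leads exactly the positive multiples of $u$ in $E_J$.

**Algorithm Reduce-BT**

**Input:** A B-T Tableau with $r\ge1$.

**Output:** A B-T Tableau with the same basic solutions, together with a tier partition.

**Step 1.** While $h_j<h_{j+1}$ for some $j$, rotate on $\{j,j+1\}$, with $\psi$ the $j$-th coordinate.

**Step 2.** Group the columns by the value of $\lfloor\log_2h_j\rfloor$. For each group $J$ and each $j\in J$, consider the members $g$ of $E_J$ led by $j$. Pivot one that lexicographically minimizes $g/g_j$ into column $j$.

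**Step 3.** If every $E_J$ is nonnegative, stop; the groups are tiers. Otherwise choose a group $J$ and a column $p\in J$ in which some member of $E_J$ is negative. Let $u$ be given by Lemma 6.1 for $E_J$ and $\psi(g)=-g_p$, and let $j$ be the column leading $u$.

- If $E_J$ contains at most $h_j/2$ positive multiples of $u$, perform this rotation on $J$.
- Otherwise move column $j$ to the end of $J$.

Return to Step 1.

To analyse the steps, put $L=\lfloor\log_2(\delta+1)\rfloor$ and
$$\varphi(h)=\sum_{k=0}^L\min\{h,2^k\},\qquad \Phi=\sum_{j=1}^r\varphi(h_j).$$
The function $\varphi$ is concave, and $\Phi$ is an integer between $0$ and $(L+1)\nu$.

*Ad Step 1.* A rotation replaces $(h_j,h_{j+1})$ by $(h_j+h_{j+1}-h',h')$ with $h'\le h_j<h_{j+1}$. By concavity, $\Phi$ does not increase. The positive integer $\sum_j jh_j\le r\nu$ strictly decreases. So this step ends after at most $r\nu$ rotations, with nonincreasing heights.

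*Ad Step 2.* The groups are intervals, and there are at most $L+1$ of them. Each change of basis is triangular with positive diagonal. It therefore preserves lexicographic comparisons, leading columns and heights. Afterwards, the unit vector of column $j$ is the lexicographic minimizer among the members of $E_J$ led by $j$.

*Ad Step 3.* By Step 2, moving column $j$ to the end of $J$ is a rotation on the part of $J$ from $j$ onwards. So both alternatives preserve the B-T form.

The vector $u$ and the $j$-th unit vector are both led by $j$. They are not proportional, since $u_p<0$. In either alternative, the new last height $h'$ of $J$ is thus at most $h_j/2$.

Let the old heights in $J$ lie in $[2^k,2^{k+1})$, and let $\lambda$ be the affine function agreeing with $\varphi$ on that interval. We have $\varphi\le\lambda$ everywhere. Also $\varphi(h')<\lambda(h')$, because $h'<2^k$. Since the sum of the heights in $J$ is unchanged, $\Phi$ strictly decreases.

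**Theorem 6.2** *From any B-T Tableau with $r\ge1$, Algorithm Reduce-BT obtains one with the same basic solutions and primal depth at most $1+\log_2(\delta+1)$. It runs in strongly polynomial time.*

**Proof.** There are at most $(L+1)\nu+1$ rounds, each with at most $r\nu+r+1$ pivots. All pivots are in degenerate rows and in columns $1,\dots,r$, so the basic solutions are preserved. Every intermediate tableau is a tableau of the original model, so its entries have polynomial size. At termination there are at most $L+1$ tiers. □

For example (1) with $r\ge2$, the heights are $2,\dots,2,1$. Step 2 forms the groups $\{1,\dots,r-1\}$ and $\{r\}$, and the algorithm stops in its first round. The depth drops from $r$ to at most 2.

The second bound of Theorem 3.3 also has an algorithmic version. It discovers extreme rays only when they are needed, an idea taken from Clarkson [3].

**Theorem 6.3** *From any B-T Tableau with $r\ge1$, one with the same basic solutions and primal depth $O(1+\log r+\log\log(\delta+3))$ can be obtained in strongly polynomial time.*

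**Proof.** Call an ordered basis from a list *admissible* if all members are lexicographically positive with respect to it. Given lexicographically positive vectors in any coordinates, apply Lemma 6.1 repeatedly, each time replacing the list by the non-zero vectors $g'$. After the first application we use signed coordinate functions for $\psi$. The selected members, in reverse order, form an admissible basis of their span. Hence, from an admissible basis of a list, we can compute in strongly polynomial time:

- an admissible basis of any sublist;
- for any $\psi$ positive on some member, an extreme ray on which $\psi$ is positive, together with an admissible basis modulo that ray.

We describe a recursive procedure that finds a tiered basis of a list $E$ with a known admissible basis. The number $r$ stays fixed, as an upper bound on all dimensions. Delete zero vectors, keep one member on each ray, and let $\nu=|E|$. If $\nu\le(2r+2)^6$, use Reduce-BT, which needs only the list and its basis. Otherwise put $\tau=\lceil\sqrt\nu\rceil$.

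In this proof a cover of a face $S$ is *thin* if it contains exactly one member of $E$ outside $S$, and *thick* otherwise. Bars denote images modulo $S$. We maintain:

- a simplicial face $S$, whose members of $E$ are linearly independent;
- a set of *marked* members, such that every thick cover of $S$ contains a marked member outside $S$;
- a set $X$ of members outside $S$ that lie in thin covers.

Initially $S=\{0\}$ and both sets are empty. We repeat the following three operations.

*Test.* Call the procedure on the list $E'$ of images of the marked members and of $X$. Suppose the result is a tiered basis for all non-zero images of members of $E$. Then append the members in $S$, if any, as a last tier, and stop.

*Discover.* Otherwise some $\bar g$ fails the test. We construct $\psi$ with $\psi(\bar g)>0$ and $\psi\le0$ on $E'$. If $\bar g$ is outside the span of $E'$, extend the basis by images of members of $E$ and take a suitable signed coordinate function.

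If $\bar g$ is in the span, it has a negative coordinate $p$ in its first non-zero tier, say tier $k$. Let $s_i$ be the sum of the coordinates in tier $i$. Let $\mu$ be the ratio of the largest to the smallest absolute value of the non-zero coordinates in $E'$. Then
$$\psi(z)=-z_p-\sum_{i<k}(r\mu)^{k-i}s_i(z)$$
has the required signs. Extend it by zero on the added basis vectors, if there are any.

Now find an extreme ray of the quotient by $S$ on which $\psi$ is positive. It contains no member of $E'$. So its cover is thin, and its member is not yet in $X$. Add that member to $X$.

*Extend.* If $|X|=\tau$, define for each $w\in E\setminus S$
$$X(w)=\{x\in X\mid \bar w=\alpha\bar x+\beta\bar y\text{ for some }y\in E\setminus S\text{ and }\alpha,\beta>0\}.$$
Among the sets $X(w)$ with at most two elements, some $x\in X$ belongs to at most $2\nu/\tau$. Mark the corresponding members $w$. Replace $S$ by its thin cover $S'$ containing $x$, and empty $X$.

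We check that the marking property is preserved. Let $G$ be a thick cover of $S'$, and let $G^-\ne S'$ be the other cover of $S$ in $G$. If $G^-$ is thick, it already contains a marked member outside $S'$. Otherwise let $y$ be its member outside $S$, and take another member $w\in G\setminus S'$. Then $\bar w$ is in the relative interior of the two-dimensional face spanned by $\bar x$ and $\bar y$. Every element of $X(w)$ spans an extreme ray of this face. Hence $x\in X(w)\subseteq\{x,y\}$, and $w$ has been marked.

The face $S$ is extended at most $r$ times. Each recursive call thus receives at most
$$\frac{2r\nu}{\tau}+\tau-1\le(2r+1)\sqrt\nu\le\nu^{2/3}$$
vectors, and there are at most $(r+1)\tau\le\nu^{2/3}$ calls.

The recursion therefore has $O(\log\log\nu)$ levels, each with at most $\nu^{2/3+4/9+\cdots}=\nu^2$ calls. Each level adds at most one tier, and the last contributes at most $1+6\log_2(2r+2)$. With $\nu\le r+\delta$, this gives the stated depth.

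Finally, store each list by its coordinates in a basis of original members. These coordinates are ratios of subdeterminants of the input. All other numbers are obtained from them by Gaussian elimination or by powers with exponent at most $r$, so they have polynomial size. □

Both algorithms leave rows $0,\dots,q$ unchanged. They can therefore be applied to the negative transpose afterwards, which reduces the dual depth without affecting the primal depth.

## 7. Conclusions

The lexicographic pattern of a B-T Tableau may need as many levels as the optimal face has dimensions. At every optimal vertex, however, another B-T Tableau needs only logarithmically many levels in the excess degeneracy degree $\delta$. Network models show that this order cannot be improved. Given a strictly complementary pair, a tableau of logarithmic depth can be constructed in strongly polynomial time.

Two points are not settled here. The base of the logarithm in the worst case lies between 3 and 4, and we have not determined it. We also do not know whether the term $\log_2\log_2(\delta+2)$ in Theorem 3.3 can be removed, leaving a bound of order $\log r$ for all models.

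## References

[1] E.D. Andersen and K.D. Andersen (1995), "Presolving in Linear Programming", *Math. Programming* **71**, pp. 221–245.

[2] M.L. Balinski and A.W. Tucker (1969), "Duality Theory of Linear Programs: A Constructive Approach with Applications", *SIAM Review* **11**, pp. 347–377.

[3] K.L. Clarkson (1994), "More Output-Sensitive Geometric Algorithms", *Proc. 35th IEEE Symp. on Foundations of Computer Science*, pp. 695–702.

[4] A. Constantinescu, T. Kahle and M. Varbaro (2017), "Linear Syzygies, Hyperbolic Coxeter Groups and Regularity", arXiv:1705.01802.

[5] G.B. Dantzig, A. Orden and P. Wolfe (1955), "The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints", *Pacific J. Math.* **5**, pp. 183–195.

[6] J.A. De Loera, E.X. Fang, S. Guo, J. Lu and H. Zheng (2026), "On Unavoidable Faces of High-Dimensional Polytopes", arXiv:2609.00397.

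[7] M.R. Garey, D.S. Johnson and R.E. Tarjan (1976), "The Planar Hamiltonian Circuit Problem is NP-Complete", *SIAM J. Comput.* **5**, pp. 704–714.

[8] O. Hanner (1956), "Intersections of Translates of Convex Bodies", *Math. Scand.* **4**, pp. 65–87.

[9] G. Kalai (1990), "On Low-Dimensional Faces that High-Dimensional Polytopes Must Have", *Combinatorica* **10**, pp. 271–280.

[10] G. Kalai (1997), "Polytope Skeletons and Paths", in: J.E. Goodman and J. O'Rourke (eds.), *Handbook of Discrete and Computational Geometry*, CRC Press.

[11] K. Kukharenko and L. Sanità (2023), "On the Number of Degenerate Simplex Pivots", arXiv:2311.15799.

[12] N. Megiddo (1991), "On Finding Primal- and Dual-Optimal Bases", *ORSA J. Comput.* **3**, pp. 63–65.

[13] G. Meisinger, P. Kleinschmidt and G. Kalai (2000), "Three Theorems, with Computer-Aided Proofs, on Three-Dimensional Faces and Quotients of Polytopes", *Discrete Comput. Geom.* **24**, pp. 413–420.

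[14] G.A. Tijssen and G. Sierksma, "Balinski-Tucker Simplex Tableaus: Dimensions, Degeneracy Degrees, and Interior Points of Optimal Faces", SOM research report, University of Groningen.

[15] S. Zhang (1994), "On the Strictly Complementary Slackness Relation in Linear Programming", in: D.-Z. Du and J. Sun (eds.), *Advances in Optimization and Approximation*, Kluwer, pp. 346–361.

[16] G.M. Ziegler (1995), *Lectures on Polytopes*, Springer, New York.
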